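# Block sizes in semidefinite representations of generic spectrahedral shadows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the rank estimates of Barvinok, Pataki and Faybusovich have a counterpart for the size of matrix inequalities. Let $K$ be obtained from the cone of positive semidefinite real, complex or quaternion matrices by a generic section followed by a generic projection to a $k$-dimensional space. If $k-2$ does not exceed the dimension of the algebra of $r\times r$ Hermitian matrices, $r\ge1$, then $K$ can be described, with auxiliary variables, by finitely many linear matrix inequalities of size $r+1$. The size of the original matrices and the number of variables projected away play no role. For real matrices, the resulting size $\lceil(1+\sqrt{8k-15})/2\rceil$ is within one of the best possible bound for every $k\ge3$, and it is the best possible bound for every $k\ge498$. We also prove that generic spectrahedral shadows in $\mathbf R^3$ are second-order cone representable. This fails in $\mathbf R^4$.

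## 1 Introduction

Barvinok [B1, B2] and Pataki [Pat] showed that a feasible semidefinite system with $k$ equations has a solution of rank at most about $\sqrt{2k}$, however large the matrices are. Faybusovich [F] carried these estimates over to simple Euclidean Jordan algebras and derived from them convexity theorems for quadratic mappings. Such results say that each single solution is small. The convex problem itself still involves one large cone. Here we ask whether that cone can be replaced, exactly and for all right-hand sides at once, by a product of cones of small rank.

The least possible size of the factors was introduced by Averkov [Av] as the semidefinite extension degree. Lower bounds are due to Fawzi [Fa], Averkov and Saunderson [Sa]. Scheiderer proved that size 2 suffices for closed convex semialgebraic sets in the plane [S1] and for smooth hyperbolicity cones [S3], and that size $1+\lfloor m/2\rfloor$ suffices for closed convex hulls of semialgebraic curves in $\mathbf R^m$ [S2]. The last bound is attained by the moment curve [Av]. We consider generic spectrahedral shadows in the sense of [SS]. These sets can have both singular points and faces of positive dimension. To our knowledge, no bound for them depending only on the dimension was available beyond the plane.

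Our main result reads as follows in the real case. For almost all symmetric matrices $A_i,B_j$, of any size, the set

$$\Big\{x\in\mathbf R^m:\ \exists y,\ A_0+\sum x_iA_i+\sum y_jB_j\succeq0\Big\}\tag{1}$$

can be represented by finitely many inequalities of size $b\ge2$, provided that

$$m\le\binom b2+1 .$$

For $b\ge32$ this condition cannot be weakened. For $b=2$ the exact condition is $m\le3$. Since the number of variables $y_j$ is unrestricted, both the ranks and the coranks of the matrices lying over the boundary of (1) can be far larger than $b$. The quantity which controls the block size is instead the failure of strict complementarity. We do not estimate the number of blocks.

Section 2 fixes the notation and reduces the problem to a local one, following [GPT] and [S1]. Section 3 describes complementary pairs. The upper estimates are proved in Section 4. As in [B2] and [F], a dimension count gives a first estimate and the critical dimension needs a separate argument. In Section 5 we prove sharpness by means of a rigidity property of orthogonality between subspaces. Section 6 contains applications, in particular to quadratic mappings.

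## 2 Jordan-algebraic concepts and lifts

Our notation agrees with [FK] and [F].

- $\mathbf F$ is $\mathbf R$, $\mathbf C$ or $\mathbf H$, and $d=\dim_{\mathbf R}\mathbf F$. Scalars act on columns from the right.
- $V=\mathrm{Herm}(n,\mathbf F)$ is the Jordan algebra of Hermitian matrices, of rank $n$ and degree $d$.
- $\langle X,Y\rangle=\mathrm{Re}\,\mathrm{tr}(XY)$.
- $\Omega$ is the cone of positive definite matrices in $V$, and $\bar\Omega=\mathrm{Herm}(n,\mathbf F)_+$ is its closure.
- $\varphi_d(r)=r+dr(r-1)/2=\dim\mathrm{Herm}(r,\mathbf F)$.

The other simple Euclidean Jordan algebras have rank at most three and will not be considered.

A *flag* is a pair of real subspaces $L_0\subset L_1\subset V$. Let $\pi:L_1\to L_1/L_0$ be the projection, and put

$$K=\pi(L_1\cap\bar\Omega),\qquad k=\dim L_1/L_0 .$$

The *block rank* $\mathrm{br}(K)$ is the least $r\geq1$ such that $K$ is a linear image of a linear section of a finite product of copies of $\mathrm{Herm}(r,\mathbf F)_+$. In particular, $\mathrm{br}(K)\le2$ means that $K$ is second-order cone representable.

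The words "almost all flags" refer to the flag manifold with $n$, $\dim L_0$ and $\dim L_1$ fixed. A flag is *proper* if both $L_1$ and $L_0^\perp$ meet $\Omega$. The second condition is equivalent to $L_0\cap\bar\Omega=\{0\}$. Subspaces which meet $\bar\Omega\setminus\{0\}$ but not $\Omega$ form a nowhere dense semialgebraic set. Hence almost every flag is either proper or has $K=\{0\}$ or $K=L_1/L_0$. In the last two cases $\mathrm{br}(K)=1$. For a proper flag put

$$\mathcal X=\{X\in L_1\cap\bar\Omega:\mathrm{tr}X=1\},\qquad \mathcal Y=\{Y\in L_0^\perp\cap\bar\Omega:\mathrm{tr}Y=1\}.$$

Denote by $\mathcal F_r$ the class of finite sums $\sum_j\langle A_j(X),B_j(Y)\rangle$, where $A_j,B_j$ are arbitrary maps into $\mathrm{Herm}(r,\mathbf F)_+$. This class is closed under addition and under multiplication by elements of $\mathcal F_1$. It contains $|y(Y)^*x(X)|^2$ for all maps $x,y$ into $\mathbf F^r$. We need the following form of the factorization theorem of [GPT].

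**Proposition 1** *Let the flag be proper.*

*(a) If $\langle X,Y\rangle\in\mathcal F_r$ on $\mathcal X\times\mathcal Y$, then $\mathrm{br}(K)\le r$. Here $\mathcal X$ may be replaced by any subset which generates the cone $L_1\cap\bar\Omega$.*

*(b) If $\mathbf F=\mathbf R$ and $\mathrm{br}(K)\le r$, there are finitely many semialgebraic maps $\alpha_j,\beta_j$ into $\mathbf R^r$ such that*

$$\langle X,Y\rangle=\sum_j(\alpha_j(X)\cdot\beta_j(Y))^2,\qquad X\in L_1\cap\bar\Omega,\quad Y\in L_0^\perp\cap\bar\Omega .$$

**Proof** (a) Consider the tuples $(X,A_1,A_2,\dots)$ with $X\in L_1$, $A_j\succeq0$, which satisfy the linear equations $\langle X,Y\rangle=\sum\langle A_j,B_j(Y)\rangle$ for all $Y\in\mathcal Y$. Every $X\in L_1\cap\bar\Omega$ occurs in such a tuple. Conversely, any $X$ which occurs lies in the dual cone of $L_0^\perp\cap\bar\Omega$. This dual cone is $\bar\Omega+L_0$, so $\pi(X)\in K$. Since $\mathcal Y$ spans $L_0^\perp$, the point $\pi(X)$ is a linear function of the $A_j$.

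(b) Replace the product of cones by its smallest face containing the section. This face is a product of semidefinite cones of size at most $r$, and the section meets its relative interior. Let $(A_j(X))$ be a preimage of $\pi(X)$. By conic duality, the pullback of $\langle\cdot,Y\rangle$ to the section is represented by some $(B_j(Y))$ with $B_j(Y)\succeq0$. Both choices can be made semialgebraically [BCR]. It remains to pair the columns of $A_j^{1/2}$ with those of $B_j^{1/2}$. $\diamond$

The next two lemmas adapt the localization method of [S1, Section 3]. We use ultrafilters in place of real closed fields.

**Lemma 1** *Suppose that every ultrafilter on $\mathcal X$ and every ultrafilter on $\mathcal Y$ have members on whose product $\theta\in\mathcal F_r$. Then $\theta\in\mathcal F_r$ on $\mathcal X\times\mathcal Y$.*

**Proof** The product of the two spaces of ultrafilters is compact. Hence finitely many of these product sets cover $\mathcal X\times\mathcal Y$. Refine the cover to the product of two finite partitions. Extend the factors on each cell by zero and add. $\diamond$

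Once two ultrafilters are fixed, all statements are meant to hold on suitable members of them. Every bounded function of $X$, or of $Y$, has a limit. For nonnegative functions $f,g$ of $X$, either $f=O(g)$, or $f>0$ and $g/f\to0$. Let $\mathcal R$ be the ring of finite sums $\sum f_i(X)g_i(Y)$ with bounded real $f_i,g_i$. A matrix is *over $\mathcal R$* if its real coordinates lie in $\mathcal R$.

**Lemma 2** *(a) If $c\in\mathcal R$ and $\lim c>0$, then $c\in\mathcal F_1$.*

*(b) A Hermitian matrix $M$ over $\mathcal R$ with positive definite limit can be written as $\sum c_jw_jw_j^*$, where the vectors $w_j$ are constant and the $c_j$ are affine functions of $M$ with positive limits.*

*(c) Let $h=h'(X)+h''(Y)$ be a real vector, and let $M$ be a real symmetric matrix over $\mathcal R$ with positive definite limit. Then $h^TMh\in\mathcal F_2$.*

*(d) Let $\chi$ be a rational map, regular at $z_0$. If $z'(X)\to z_0$ and $z''(Y)\to z_0$, then $\chi(z')-\chi(z'')=J(z'-z'')$ for a matrix $J$ over $\mathcal R$ with $\lim J=d\chi(z_0)$.*

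**Proof** (a) Write $c=f(X)\cdot g(Y)$. Take simplices containing $\lim f$ and $\lim g$ in their interiors, so small that each vertex of one has positive scalar product with each vertex of the other. Expand $f$ and $g$ in barycentric coordinates.

(b) Subtract from $\lim M$ a small positive multiple of the sum of a spanning family of matrices $ww^*$, and diagonalize the remainder. This writes $\lim M$ as a strictly positive combination of a spanning family. Now expand $M-\lim M$ linearly in that family.

(c) Apply (b) over $\mathbf R$, and then (a). Each $w_j\cdot h$ is the scalar product of $(w_j\cdot h',1)$ and $(1,w_j\cdot h'')$.

(d) For a coordinate $f/g$ of $\chi$, the polynomial $f(z')g(z'')-f(z'')g(z')$ lies in the ideal generated by the coordinates of $z'-z''$. Moreover $1/(g(z')g(z''))\in\mathcal R$. Differentiating the resulting identity at $(z_0,z_0)$ identifies $\lim J$. $\diamond$

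## 3 Structure of complementary pairs

A pair $(X_0,Y_0)\in\mathcal X\times\mathcal Y$ is *complementary* if $\langle X_0,Y_0\rangle=0$, that is, $X_0Y_0=0$. Let $p=\mathrm{rank}X_0$ and $t=\mathrm{rank}Y_0$. The number $l=n-p-t$ is called the *gap* of the pair.

Divide an orthonormal basis into three blocks of sizes $p,l,t$, so that $X_0$ is supported on the first block and $Y_0$ on the third. Matrices $X$ near $X_0$ and $Y$ near $Y_0$ have unique decompositions

$$X=\Phi A\Phi^*+S,\quad \Phi=\begin{bmatrix}I\\U\\P\end{bmatrix},\qquad Y=\Psi^*B\Psi+T,\quad \Psi=\begin{bmatrix}Q&W&I\end{bmatrix}.\tag{2}$$

Here $A=X_{11}$ and $B=Y_{33}$ are positive definite. The Schur complement $S$ is supported on blocks 2 and 3, and $T$ on blocks 1 and 2. They are positive semidefinite when $X$ and $Y$ are. The matrices $U,P,S$ are rational functions of $X$ vanishing at $X_0$. Likewise $W,Q,T$ are rational functions of $Y$ vanishing at $Y_0$. Put

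$$G=\Psi\Phi=P+Q+WU .$$

Then

$$\langle X,Y\rangle=\mathrm{Re}\,\mathrm{tr}(BGAG^*)+\langle\Phi A\Phi^*,T\rangle+\langle S,Y\rangle .\tag{3}$$

Let $\mathcal D$ be the space of pairs $(\dot X,\dot Y)\in L_1\times L_0^\perp$ of traceless matrices such that, with differentials taken at $(X_0,Y_0)$,

$$dS(\dot X)=0,\qquad dT(\dot Y)=0,\qquad dP(\dot X)+dQ(\dot Y)=0 .$$

**Theorem 1** *For almost all proper flags, every complementary pair of gap $l$ satisfies*

$$\dim\mathcal D=k-2-\varphi_d(l).$$

*In particular, $\varphi_d(l)\le k-2$.*

**Proof** Fix $p$ and $t$. Let $\mathcal C$ be the set of all pairs in $\bar\Omega\times\bar\Omega$ with traces 1, ranks $p,t$ and product zero. In the coordinates (2) it is given by $S=0$, $T=0$, $G=0$ and the two trace conditions. So it is a manifold of dimension

$$\varphi_d(p)+\varphi_d(t)+d(pl+lt+pt)-2=\dim V-\varphi_d(l)-2 .$$

The assignment $(X,Y,L_0,L_1)\mapsto(X\bmod L_1,\ \langle\cdot,Y\rangle|_{L_0})$ is a section of a vector bundle of rank $\dim V-k$ over the product of $\mathcal C$ with the manifold of proper flags.

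At a zero of this section, properness gives $X\notin L_0$ and $Y\notin L_1^\perp$. Moving $L_1$ with $L_0$ fixed therefore changes the first component arbitrarily, to first order. Moving $L_0$ inside $L_1$ changes the second component arbitrarily. Thus the section is transversal to the zero section. By Sard's theorem, so is its restriction to $\mathcal C$ for almost every flag. The kernel of the differential of that restriction is $\mathcal D$. $\diamond$

**Remark** This is a parametric version of the genericity of strict complementarity [AHO].

## 4 Block estimates

The first estimate needs no genericity.

**Theorem 2** *Suppose that the flag is proper and that every complementary pair has gap at most $l_0$, where $l_0\ge0$. Then $\mathrm{br}(K)\le l_0+2$.*

**Proof** By Proposition 1 and Lemma 1 we may fix two ultrafilters. Let $X\to X_0$ and $Y\to Y_0$. If $\langle X_0,Y_0\rangle>0$, Lemma 2(a) applies. Otherwise the pair is complementary, of some gap $l$, and we use (2).

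Let $x=x(X)$ and $y=y(Y)$ be vectors in $\mathbf F^n$, with blocks $x_i,y_i$. Suppose that $(x_1,x_2)$ stays in a constant $\mathbf F$-subspace of dimension $s$, and $y_3$ in one of dimension $s'$. Expanding in bases of these subspaces, we write $y^*x$ as the scalar product of a function of $Y$ and a function of $X$ with values in $\mathbf F^{s+s'}$. Hence

$$\langle xx^*,yy^*\rangle=|y^*x|^2\in\mathcal F_{s+s'}.\tag{4}$$

We say that a matrix function $X'$ of $X$ has *width $s$* if it is a finite sum of terms $xx^*$, in each of which $(x_1,x_2)$ stays in a constant subspace of dimension at most $s$.

Apply Lemma 2(b) to $B$ and take the columns of $T^{1/2}$. This writes $Y$ as a sum of terms $yy^*$ with $s'\le1$, and $s'=0$ for the terms coming from $T$. By (4),

$$X'\text{ has width }s\ \Longrightarrow\ \langle X',Y\rangle\in\mathcal F_{s+1},\quad\langle X',T\rangle\in\mathcal F_{s},\tag{5}$$

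where $\mathcal F_0=\{0\}$. In the same way, $\Phi A\Phi^*$ has width $l+1$ and $S$ has width $l$. Therefore $\langle X,Y\rangle\in\mathcal F_{l+2}$. $\diamond$

**Remark** In particular, if all complementary pairs of a proper flag are strictly complementary, then $K$ is second-order cone representable.

**Theorem 3** *Let $r\ge1$. For almost all flags the following hold.*

*(a) If $k\le\varphi_d(r)+2$, then $\mathrm{br}(K)\le r+1$.*

*(b) If $k\le4$, then $\mathrm{br}(K)\le2$.*

**Proof** We may assume that the flag is proper and satisfies the conclusion of Theorem 1. Fix two ultrafilters whose limits form a complementary pair of gap $l$. In (a), the preceding proof covers $l<r$. In (b) it covers $l=0$, and the case $k\le3$ is contained in (a). By Theorem 1, two situations remain:

(i) $l=r$ and $\mathcal D=0$;

(ii) $k=4$, $l=1$ and $\dim\mathcal D=1$.

In both we must prove that $\langle X,Y\rangle\in\mathcal F_{l+1}$. By (5), the last two terms of (3) already lie in this class. Put $\sigma=\mathrm{tr}S$ and $\tau=\mathrm{tr}T$. The following lemma uses part of $S$ to move one row of $U$.

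**Lemma 3** *Let $l\geq1$. Let $\hat U$ be a smooth map defined near $0$, with $\hat U(0)=0$, and suppose that $U-\hat U(P)=O(\sigma)$. Then there are functions $U'\to0$, $P'\to0$ and $A'\to\lim A$ of $X$ such that one fixed row of $U'-\hat U(P')$ vanishes and*

$$\langle X,Y\rangle-\langle\Phi'A'\Phi'^*,Y\rangle\in\mathcal F_{l+1},\qquad \Phi'=\begin{bmatrix}I\\U'\\P'\end{bmatrix}.$$

We first complete the proof of the theorem.

(i) Suppose that $U=O(\sigma)$. Apply Lemma 3 with $\hat U=0$. A fixed row of $U'$ is zero, so $\Phi'A'\Phi'^*$ has width $l$ by Lemma 2(b). The result follows from (5). The case $W=O(\tau)$ is symmetric.

Otherwise $\sigma=o(\|U\|)$ and $\tau=o(\|W\|)$. The numbers $\rho=\|X-X_0\|$ and $\rho'=\|Y-Y_0\|$ are then positive, and $\sigma=o(\rho)$, $\tau=o(\rho')$. Hence the unit vectors

$$\dot X=\lim\frac{X-X_0}{\rho},\qquad\dot Y=\lim\frac{Y-Y_0}{\rho'}$$

satisfy $dS(\dot X)=0$ and $dT(\dot Y)=0$. Since $\mathcal D=0$, the matrices $dP(\dot X)$ and $dQ(\dot Y)$ are linearly independent over $\mathbf R$. Now

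$$G=\rho\Big(\frac P\rho+W\frac U\rho\Big)+\rho'\,\frac Q{\rho'} .$$

The two coefficients are matrices over $\mathcal R$ with limits $dP(\dot X)$ and $dQ(\dot Y)$. So the first term of (3) is a quadratic form in $h=(\rho,\rho')$ whose matrix is over $\mathcal R$ and has a positive definite limit. By Lemma 2(c) it lies in $\mathcal F_2\subset\mathcal F_{l+1}$.

(ii) The line $\mathcal D$ cannot contain nonzero vectors of both forms $(\dot X,0)$ and $(0,\dot Y)$. By symmetry, assume that it contains none of the first form. Then $X\mapsto(P,S)$ is an immersion of the affine space $\mathcal A=\{X\in L_1:\mathrm{tr}X=1\}$ at $X_0$. Choose a linear map $\ell$ such that the rational map $\chi(X)=\ell(P(X),S(X))$ is a local diffeomorphism on $\mathcal A$. For small $t\times p$ matrices $z$ put

$$\Gamma(z)=\chi^{-1}(\ell(z,0)),\qquad\hat U(z)=U(\Gamma(z)).$$

Then $X-\Gamma(P)=O(\sigma)$, so $U-\hat U(P)=O(\sigma)$. Apply Lemma 3. As $l=1$, it gives $U'=\hat U(P')$. By (5), $\langle\Phi'A'\Phi'^*,T\rangle\in\mathcal F_2$. It remains to treat $\mathrm{Re}\,\mathrm{tr}(BG'A'G'^*)$, where $G'=P'+Q+W\hat U(P')$.

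The implicit function theorem gives $P''=P''(Y)\to0$ with $P''+Q+W\hat U(P'')=0$. Put $h_1=P'-P''$ and $h_2=\Gamma(P')-\Gamma(P'')$. Each is the sum of a function of $X$ and a function of $Y$. Lemma 2(d), applied to $U$ and to $\chi$, gives

$$G'=h_1+W(J_1h_2),\qquad J_2h_2=\ell(h_1,0),$$

where $J_1,J_2$ are over $\mathcal R$ and $\lim J_2$ is invertible. Our term is therefore equal to

$$\mathrm{Re}\,\mathrm{tr}(BG'A'G'^*)+\|J_2h_2-\ell(h_1,0)\|^2 .$$

Regard this as a quadratic form in $(h_1,h_2)$. Since $W\to0$, its limit is positive definite. Lemma 2(c) finishes the proof. $\diamond$

**Proof of Lemma 3** If $\sigma=0$, take $\Phi'=\Phi$ and $A'=A$. Otherwise let $\hat S=\lim S/\sigma$.

Suppose first that $\langle\hat S,Y_0\rangle>0$. Take $U'=\hat U(P)$, $P'=P$, $A'=A$. The matrix $\Phi A\Phi^*-\Phi'A\Phi'^*$ is $O(\sigma)$, and its $(3,3)$ block is zero. Thus $\langle X-\Phi'A\Phi'^*,Y\rangle/\sigma$ belongs to $\mathcal R$ and has limit $\langle\hat S,Y_0\rangle>0$. Lemma 2(a) applies.

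Now suppose that $\langle\hat S,Y_0\rangle=0$. Then $\hat S$ is supported on the second block and has trace 1. Choose an index $i$ in this block with $\hat S_{ii}>0$. Put $s=S_{ii}$ and $z=Se_i/s$. Then $\sigma=O(s)$ and $S\succeq szz^*$. The vector $z$ is bounded and its $i$-th coordinate is 1. Its first block is zero, and its third block $z_3$ tends to zero.

Denote by $U^{(i)}$ the row of $U$ with index $i$. By the contraction principle, the equation

$$\varepsilon=U^{(i)}-\hat U^{(i)}(P-z_3\varepsilon)$$

has a solution $\varepsilon\in\mathbf F^{1\times p}$ with $\varepsilon=O(\sigma)$. Set $\Phi'=\Phi-z\varepsilon$. Then the row with index $i$ of $U'-\hat U(P')$ vanishes.

Write $A=\sum c_jw_jw_j^*$ as in Lemma 2(b), and fix a constant $\delta>0$. For a given $j$ put $x=\Phi'w_j$ and $\xi=\varepsilon w_j$, so that $\Phi w_j=x+z\xi$. The $i$-th coordinate $x^{(i)}$ of $x$ tends to zero. Let $\zeta_\nu$ be the $2d$ scalars $\pm\delta u-x^{(i)}$, where $u$ runs through the standard real basis of $\mathbf F$. They have absolute value at most $2\delta$, and their convex hull contains the ball of radius $\delta/4$ about zero. Hence

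$$\xi=\sum\omega_\nu\zeta_\nu,\qquad\omega_\nu\ge0,\qquad\omega:=\sum\omega_\nu\le4|\xi|/\delta\to0 .$$

Expanding both sides shows that

$$(x+z\xi)(x+z\xi)^*=(1-\omega)xx^*+\sum_\nu\omega_\nu(x+z\zeta_\nu)(x+z\zeta_\nu)^*-\kappa zz^*,\tag{6}$$

where $\kappa=\sum\omega_\nu|\zeta_\nu|^2-|\xi|^2\le16\delta|\xi|$. The vector $x+z\zeta_\nu$ has constant first block $w_j$ and constant $i$-th coordinate $\pm\delta u$. So the sum over $\nu$ in (6) has width $l$.

Multiply (6) by $c_j$ and add over $j$. We obtain

$$X=\Phi'A'\Phi'^*+X''+(S-\kappa'zz^*),$$

where $A'\to\lim A$, the matrix $X''$ has width $l$, and $\kappa'\le C\delta s$ with $C$ independent of $\delta$. Choose $\delta$ with $C\delta\le1$. Then $S-\kappa'zz^*$ is positive semidefinite and supported on blocks 2 and 3, so it has width $l$ as well. Now apply (5). $\diamond$

## 5 Sharpness of the estimates

We begin with lower bounds which follow from known obstructions. We use two facts.

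- Let $K$ be a closed convex semialgebraic cone. Suppose that $K$ contains arbitrarily large finite sets in which every subset of $s-1$ elements is exactly the zero set, within the finite set, of a linear functional nonnegative on $K$. Then $K$ needs real blocks of size at least $s$ ([Av, Theorem 2.1]; see also [S1, Theorem 2.13]).
- The cone $\mathrm{Herm}(s,\mathbf R)_+$ is not a linear image of a section of a finite product of symmetric cones of rank less than $s$ [Sa, Theorem 1.4].

We also use a standard property of complete intersections [H, Exercise II.8.4]. The intersection of $c\le n-2$ generic quadrics in $\mathbf P^{n-1}(\mathbf C)$ is smooth and irreducible, and it lies in no hyperplane. Consequently:

$(*)$ No nonempty open subset of its real locus lies in a hyperplane.

**Proposition 2** *(a) Let $1\le s<n$ and $\varphi_d(s)<k\le\dim V$. There is a nonempty open set of proper flags with $L_1=V$ for which $\mathrm{br}(K)\ge s$.*

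*(b) Let $\mathbf F=\mathbf R$, $n\ge2$ and $\varphi_1(n-1)+2\le k\le\varphi_1(n)$. There is a nonempty open set of proper flags with $L_0=0$ for which $\mathrm{br}(K)=n$.*

**Proof** (a) Let $E\subset\mathbf F^n$ have dimension $s$. Start from a $k$-dimensional space $L_0^\perp$ which contains the identity and all Hermitian matrices supported on $E$. At the orthogonal projector onto $E^\perp$, the Schur complement is a submersion on $L_0^\perp$. So every nearby space contains some $Y\succeq0$ with an $s$-dimensional kernel $E'$ near $E$, and still compresses onto all Hermitian matrices on $E'$. Thus $\pi$ is injective on matrices supported on $E'$. The section of $K$ by $\langle\cdot,Y\rangle=0$ is therefore isomorphic to $\mathrm{Herm}(s,\mathbf F)_+$, which has $\mathrm{Herm}(s,\mathbf R)_+$ as a section. Apply the second fact.

(b) Put $c=\varphi_1(n)-k\le n-2$. Start from the space $L_1$ orthogonal to $e_1e_i^T+e_ie_1^T$, $2\le i\le c+1$. For nearby $L_1$, the lines $\mathbf Ru$ with $uu^T\in L_1$ form, near $\mathbf Re_1$, a manifold of dimension $n-1-c\ge1$. For generic such $L_1$, property $(*)$ lets us choose infinitely many of these $u$ so that any $n$ of them are independent. If $v\neq0$ is orthogonal to $n-1$ of them, the functional $v^TXv$ vanishes at exactly the corresponding $n-1$ points $uu^T$. Apply the first fact. $\diamond$

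The next theorem covers every dimension between two consecutive thresholds of Theorem 3(a).

**Theorem 4** *Let $\mathbf F=\mathbf R$, $r\ge31$ and $\varphi_1(r)+3\le k\le\varphi_1(r+1)+2$. For $n=r+2$ there is a nonempty open set of proper flags with $\dim L_1/L_0=k$ and $\mathrm{br}(K)=r+2$.*

The proof rests on two lemmas. Denote by $\mathrm{Gr}(q,H)$ the Grassmannian of $q$-dimensional subspaces of a real space $H$. Its tangent vectors at $F$ are the maps $\dot F\in\mathrm{Hom}(F,H/F)$.

**Lemma 4** *Let $\dim H=q+g$ with $g\ge1$, and let $F:\mathcal N\to\mathrm{Gr}(q,H)$ be a submersion. Let $R$ be a finite-dimensional vector space and $\mu:\mathcal N\to R\otimes H$ a smooth map with $0\ne\mu(Y)\in R\otimes F(Y)$. Suppose that the values of $\mu$ span a space $\Lambda$ of dimension less than $2g$. Then, locally, $\mu(Y)=\rho\otimes f(Y)$ with a constant vector $\rho$.*

**Proof** Let $R(Y)$ be the smallest subspace of $R$ with $\mu(Y)\in R(Y)\otimes F(Y)$. The derivatives of $\mu$ lie in $\Lambda$. Modulo $R\otimes F(Y)$ they equal $(\mathrm{id}\otimes\dot F)\mu(Y)$, where $\dot F$ is arbitrary. So the image of $\Lambda$ in $R\otimes(H/F(Y))$ contains $R(Y)\otimes(H/F(Y))$. This gives $\dim R(Y)=1$.

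Let $H_1\subset H$ have dimension $q+1$. Suppose that $F(Y_1),F(Y_2)\subset H_1$ and $R(Y_1)\ne R(Y_2)$. The image of $\Lambda$ in $R\otimes(H/H_1)$ then has dimension at least $2(g-1)$. The kernel contains the independent vectors $\mu(Y_1),\mu(Y_2)$. This contradicts $\dim\Lambda<2g$.

Thus $R(Y)$ is constant on each submanifold $\{Y:F(Y)\subset H_1\}$. At every point, the tangent spaces of these submanifolds span the tangent space of $\mathcal N$. Hence $R(Y)$ is locally constant. $\diamond$

Now let $M,M'$ be real analytic manifolds with analytic submersions $E:M\to\mathrm{Gr}(q,\mathbf R^n)$ and $F:M'\to\mathrm{Gr}(q,\mathbf R^n)$. Put

$$Z=\{(X,Y):E(X)\perp F(Y)\}.$$

This is a submanifold of $M\times M'$, and both of its projections are submersions. We write $Z_X\subset M'$ and $Z_Y\subset M$ for their fibers. At a point of $Z$, a tangent vector to $M\times M'$ defines a linear form $\dot G$ on $E\otimes F$ by

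$$\dot G(e\otimes f)=\dot Ee\cdot f+e\cdot\dot Ff .$$

Every linear form arises in this way, even if only one of $X,Y$ moves. The tangent space of $Z$ is given by $\dot G=0$. So an analytic function $\gamma$ vanishing on $Z$ has differential $\dot G(\lambda)$ for a unique $\lambda(X,Y)\in E\otimes F$. We call $\lambda$ the *conormal* of $\gamma$. It is an analytic map from $Z$ to $\mathbf R^n\otimes\mathbf R^n$.

**Lemma 5** *Let $q\ge4$ and $n>4q$. Suppose that $\gamma=\alpha(X)\cdot\beta(Y)$ vanishes on $Z$, where $\alpha,\beta$ are analytic maps into $\mathbf R^{n-1}$. Then for each connected component of $Z$ there is a hyperplane $H\subset\mathbf R^n$ such that $\lambda$ maps the component into $H\otimes\mathbf R^n$ or into $\mathbf R^n\otimes H$.*

**Proof** Put $g=n-2q$, so that $2g>n$. By analyticity it suffices to prove the inclusion near one point of the component at which $\lambda\ne0$. We work near such a point, shrinking neighborhoods as needed. Here $\alpha\ne0$, because the derivative of $\gamma$ with respect to $Y$ is nonzero.

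*Step 1: the conormal has rank one.* Fix $X$. For $Y\in Z_X$ the vector $\beta(Y)$ lies in $\alpha(X)^\perp$, a space of dimension $n-2$. The tensor $\lambda(X,Y)\in E\otimes E^\perp$ is a linear function of $\beta(Y)$, since its pairing with an arbitrary $\dot E$ is $d\alpha(\dot X)\cdot\beta(Y)$. As $n-2<2g$, Lemma 4 applies with $\mathcal N=Z_X$ and $H=E^\perp$. So $\lambda$ has rank one, and the direction of its first factor is locally constant on $Z_X$. Interchanging $X$ and $Y$, we get

$$\lambda=c(X,Y)\,e(X)\otimes f(Y),$$

with nonvanishing analytic $e(X)\in E(X)$, $f(Y)\in F(Y)$ and $c:Z\to\mathbf R$.

*Step 2: the factor $c$ is a product.* For a subspace $E_1$ of dimension $q+1$ put

$$M(E_1)=\{X:E(X)\subset E_1\},\qquad M'(E_1)=\{Y:F(Y)\perp E_1\}.$$

Their product lies in $Z$. Let $X_1,X_2\in M(E_1)$. On $M'(E_1)$ the tensor $(c(X_1,Y),c(X_2,Y))\otimes f(Y)$ is a linear function of $\beta(Y)\in\alpha(X_1)^\perp$. Since $n-2<2(g-1)$, Lemma 4 with $H=E_1^\perp$ shows that $c(X_1,Y)/c(X_2,Y)$ is locally constant on $M'(E_1)$.

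Put $\kappa=\log|c|$ and fix $X$. For $Y\in Z_X$, let $\eta_Y$ be the differential at $X$ of $\kappa(\cdot,Y)$. It is a linear form on the tangent space of $Z_Y$,

$$\mathcal T_Y=\{\dot X:\ \mathrm{Im}\,\dot E\subset F(Y)^\perp/E\}.$$

We have just shown that

$$\eta_Y(\dot X)\text{ is locally constant on }M'(E_1)\text{ whenever }E\subset E_1\text{ and }\mathrm{Im}\,\dot E\subset E_1/E.\tag{7}$$

We claim that the forms $\eta_Y$ are restrictions of a single linear form. Split the tangent space of $M$ at $X$ as $\ker dE\oplus(E^*\otimes\mathbf R^n/E)$. For $\dot X\in\ker dE$, statement (7) holds for all $E_1\supset E$. The tangent spaces of the corresponding manifolds $M'(E_1)$ through $Y$ span that of $Z_X$. So $\eta_Y(\dot X)$ is locally constant on $Z_X$.

Next fix $\vartheta\in E^*$. Consider the manifold of pairs $(w,Y)$ with $Y\in Z_X$ and $0\ne w\in F(Y)^\perp/E$. Its projection to $\mathbf R^n/E$ is a submersion with fibers $M'(E+\mathbf Rw)$. By (7), locally $\eta_Y(\vartheta\otimes w)=\psi(w)$ for a smooth function $\psi$. This function is linear along each of the spaces $F(Y)^\perp/E$. Those which pass through a given $w$ fill a set of directions with nonempty interior, since $g\ge2$. Hence the Hessian of $\psi$ vanishes. Being also linear along rays, $\psi$ is linear.

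This proves the claim for $Y$ in an open part of $Z_X$, and by analyticity on the whole connected local fiber. The resulting form $\eta(X)$ is unique, because finitely many of the spaces $\mathcal T_Y$ span the tangent space. Using local sections of $Z\to M$ through these finitely many points, we see that $\eta$ is an analytic 1-form on $M$.

The restriction of $\eta$ to each $Z_Y$ is exact, so $d\eta$ vanishes on $\mathcal T_Y\times\mathcal T_Y$. Every $\mathcal T_Y$ contains $\ker dE$. Moreover, the pairs $(w,w')$ lying in a common space $F(Y)^\perp/E$ fill a set with nonempty interior, again since $g\ge2$. By bilinearity $d\eta=0$. Write $\eta=d\kappa_1$. Then $\kappa-\kappa_1(X)$ is locally constant on the fibers $Z_Y$, so it is a function of $Y$. Thus $c=c_1(X)c_2(Y)$. After rescaling $e$ and $f$ we have $\lambda=e\otimes f$.

*Step 3: $\gamma=e\cdot f$.* The function $\delta=\gamma-e(X)\cdot f(Y)$ vanishes on $Z$ together with its differential. It is a sum of $2n-1$ products of a function of $X$ and a function of $Y$. Suppose that it is not identically zero. Let $j\ge2$ be its least order of vanishing at points of $Z$, attained at $(X_1,Y_1)$.

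Fix orthonormal bases of $E(X_1)$ and $F(Y_1)$. Represent nearby subspaces as graphs over these two, with the induced frames. Let $G$ be the $q\times q$ matrix of scalar products of the two frames. Its entries are independent local equations of $Z$. Hence $\delta=\sum_{|\nu|=j}\delta_\nu G^\nu$, and the form $\Pi(G)=\sum\delta_\nu(X_1,Y_1)G^\nu$ is nonzero.

For $g\times q$ matrices $x,y$, consider the graphs of the corresponding maps from $E(X_1)$ and from $F(Y_1)$ into $(E(X_1)+F(Y_1))^\perp$. Lift them by local sections to points $X(x)$ and $Y(y)$. Then $G=y^Tx$, and

$$\lim_{\epsilon\to0}\epsilon^{-2j}\delta(X(\epsilon x),Y(\epsilon y))=\Pi(y^Tx).$$

All matrices of values of $\delta$ have rank at most $2n-1$, and this property passes to the limit. So the polynomials $x\mapsto\Pi(y^Tx)$ span a space $\Lambda$ of dimension at most $2n-1$.

The space $\Lambda$ is invariant under left multiplication of $x$ by $GL(g,\mathbf R)$. In particular it is graded by the degrees in the rows $x_1,\dots,x_g$. It contains $\Pi$ evaluated on the first $q$ rows. So it contains a nonzero multihomogeneous polynomial involving exactly $s$ rows, with $1\le s\le q$. If $s=1$, substitute $x_1+x_2$ for that row and take the component of bidegree $(j-1,1)$, which is nonzero. Thus we may assume that $2\le s\le q\le g-2$. Permuting the rows gives

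$$\dim\Lambda\ge\binom gs\ge\binom g2\ge\frac{n^2-1}8\ge2n,$$

since $n\ge17$. This is a contradiction.

Hence $\alpha\cdot\beta=e\cdot f$ locally. The matrices of values of the left side have rank at most $n-1$. So the values of $e$ and the values of $f$ cannot both span $\mathbf R^n$. $\diamond$

**Proof of Theorem 4** We have $n\ge33$. Let $q$ be the least integer with $\varphi_1(q)\ge n$. Then $n>4q$. This is clear for $q=8$, and for $q\ge9$ it follows from $n>q(q-1)/2$.

We first construct one flag. For $2\le i\le n-1$ put

$$C_i=e_1e_i^T+e_ie_1^T+R_i .$$

Here $R_i=0$ for $i\le q$. The remaining $R_i$ are linearly independent traceless symmetric matrices supported on the span of $e_2,\dots,e_q$. They exist because $n-1-q\le\varphi_1(q-1)-1$. Let $D_i$ be obtained from $C_i$ by reversing the order of the basis. Then $\langle C_i,D_j\rangle=0$ for all $i,j$.

Let $L_1$ be the orthogonal complement of all the $C_i$. Let $L_0$ be spanned by $\varphi_1(r+1)+2-k$ of the $D_j$; this number lies between $0$ and $n-2$. Only these $D_j$ are used below. We have $L_0\subset L_1$ and $\dim L_1/L_0=k$. The flag is proper, since the identity lies in $L_1\cap L_0^\perp$.

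Let $E_0$ and $F_0$ be spanned by the first $q$ and the last $q$ basis vectors. The compressions of the $C_i$ to $E_0$ are independent and traceless. So are the compressions of the $D_j$ to $F_0$.

Now take any nearby flag, with nearby bases $C_i,D_j$, such that both systems of quadrics satisfy $(*)$. These flags include a nonempty open set. Consider the equations

$$u^TC_iu=0,\qquad v^TD_jv=0,\qquad u\cdot v=0,\qquad u_1=v_n=1.\tag{8}$$

For the original flag, their linearization at $(e_1,e_n)$ prescribes $\dot u_1=\dots=\dot u_{n-1}=0$, the vanishing of $\dot v_n$ and of some of $\dot v_2,\dots,\dot v_{n-1}$, and $\dot u_n+\dot v_1=0$. So, for the nearby flag, the solutions near $(e_1,e_n)$ form a nonempty manifold which projects submersively to each of the two real intersections of quadrics. By $(*)$, for any finite family of hyperplanes there is such a solution with both $u$ and $v$ outside all of them.

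Let $M$ be the set of $X\in L_1\cap\bar\Omega$ of rank $q$ such that the compressions of the $C_i$ to $E(X)=\mathrm{Im}X$ are independent. It is an open subset of a vector bundle over an open subset of the Grassmannian. Thus $M$ is a semialgebraic analytic manifold, and $E$ is a submersion. Define $M'$ and $F$ in the same way, using $L_0^\perp$ and the $D_j$. Let $Z$ be as above.

For every solution of (8) near $(e_1,e_n)$, the pair $(uu^T,vv^T)$ lies in the closure of $Z$. Indeed, choose orthogonal subspaces $E\ni u$ and $F\ni v$ near $E_0$ and $F_0$. By independence of the compressions, the orthogonal projectors onto $E_0$ and $F_0$ can be perturbed to $X\in M$ and $Y\in M'$ with images $E$ and $F$. Then $(uu^T+\epsilon X,vv^T+\epsilon Y)\in Z$ for all $\epsilon>0$.

Suppose that $\mathrm{br}(K)\le n-1$. By Proposition 1(b), $\langle X,Y\rangle=\sum\gamma_j^2$, where $\gamma_j=\alpha_j\cdot\beta_j$ and the $\alpha_j,\beta_j$ are semialgebraic maps into $\mathbf R^{n-1}$. They are analytic on dense open semialgebraic subsets of $M$ and $M'$. The part $Z^\circ$ of $Z$ lying over these subsets is dense in $Z$, because the projections are open. It has finitely many components.

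Every $\gamma_j$ vanishes on $Z$. By Lemma 5 there is a finite family of hyperplanes $H$ such that, on $Z^\circ$, all the conormals $\lambda_j$ take values in the union $\Sigma$ of the spaces $H\otimes\mathbf R^n$ and $\mathbf R^n\otimes H$.

Near a point of $Z^\circ$ write $X=\sum x_ix_i^T$ and $Y=\sum y_hy_h^T$ with smooth frames of the images. Then $\sum\gamma_j^2=\sum(x_i\cdot y_h)^2$. Comparing second-order terms gives $\sum\dot G(\lambda_j)^2=\sum\dot G(x_i\otimes y_h)^2$ for every linear form $\dot G$ on $E\otimes F$. In other words,

$$X\otimes Y=\sum_j\lambda_j\lambda_j^T\qquad\text{on }Z^\circ,$$

as matrices on $\mathbf R^n\otimes\mathbf R^n$.

The convex cone generated by $\{\lambda\lambda^T:\lambda\in\Sigma\}$ has a compact base, so it is closed. It therefore contains $(u\otimes v)(u\otimes v)^T$ for every solution of (8) near $(e_1,e_n)$. This matrix has rank one, so $u\otimes v\in\Sigma$. Thus $u$ or $v$ always lies in one of finitely many hyperplanes, a contradiction. Hence $\mathrm{br}(K)=n$. $\diamond$

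Let $b(k)$ be the least integer such that, in the real case and for all $n$ and $\dim L_0$, almost all flags with $\dim L_1/L_0=k$ satisfy $\mathrm{br}(K)\le b(k)$.

**Corollary 1** *For $k\ge3$,*

$$\Big\lfloor\frac{1+\sqrt{8k-15}}2\Big\rfloor\le b(k)\le\Big\lceil\frac{1+\sqrt{8k-15}}2\Big\rceil .$$

*The upper bound is attained for every $k\ge498$. Moreover, $b(4)=2$ and $b(5)=3$.*

**Proof** The number being rounded is $1+\varphi_1^{-1}(k-2)$. The upper bound is Theorem 3(a). The lower bound says that $b(k)\ge s$ for $\varphi_1(s-1)+2\le k\le\varphi_1(s)+1$. This is Proposition 2(a) for $k=\varphi_1(s)+1$, and Proposition 2(b) for the other values. The two bounds agree for $k=5$ and for $k=\varphi_1(31)+2=498$. Theorem 4 covers all larger $k$, and Theorem 3(b) gives $b(4)=2$. $\diamond$

## 6 Applications to spectrahedral shadows and quadratic mappings

**Proposition 3** *Fix $V$, the number of matrices $B_j$, and $r\ge1$. If $m\le\varphi_d(r)+1$, then for almost all $A_i,B_j\in V$ the set (1) can be described, with auxiliary variables, by finitely many linear matrix inequalities over $\mathbf F$ of size $r+1$. If $m\le3$, then for almost all data it is second-order cone representable.*

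*For $\mathbf F=\mathbf R$ and $m\ge2$, the least size which suffices for almost all data, for every $n$ and every number of variables $y_j$, is $b(m+1)$.*

**Proof** Let $L_0$ be spanned by the $B_j$, and $L_1$ by $L_0$ and $A_0,\dots,A_m$. Then $k\le m+1$, and (1) is an affine preimage of $K$. On the tuples for which both spans have maximal dimension, the map to the flag manifold is $GL(V)$-equivariant, and hence a submersion. So the upper bounds for almost all flags hold for almost all tuples.

Conversely, take one of the open sets of flags realizing the lower bound $b(m+1)$. For a proper flag, $K$ is closed and pointed and has interior points. So $A_0,\dots,A_m$ can be chosen so that (1) is a compact base of $K$, and this condition on the data is open. Homogenizing a description of a compact base gives a description of $K$ with blocks of the same size. The same argument applies to any set of flags of positive measure, which covers the values of $b(m+1)$ left undecided by Corollary 1. $\diamond$

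**Remark** Consider a semidefinite program whose constant term depends affinely on $m$ parameters. The pairs (parameters, attainable objective value) form a set of type (1) in $\mathbf R^{m+1}$. For almost all data, blocks of size $r+1$ thus describe this set as soon as $m\le\varphi_d(r)$, and second-order cones suffice for two parameters. The number of parameters here plays the role which the number of equations plays in [F, Theorem 3].

We now turn to the setting of [F]. Given $a_1,\dots,a_k\in V$, put

$$N(X)=(\langle a_1,X\rangle,\dots,\langle a_k,X\rangle).$$

The cone $N(\bar\Omega)$ is the convex hull of the image of the quadratic mapping $x\mapsto(x^*a_1x,\dots,x^*a_kx)$. When $n$ is large, the threshold for its block rank is exactly the threshold in the rank estimate of [B2] and [F, Theorem 4].

**Proposition 4** *Let $r\ge2$, $n\ge r+2$ and $d(n-2)\ge2k-4$. Then $\mathrm{br}(N(\bar\Omega))\le r$ for almost all $a_1,\dots,a_k$ if and only if $k\le\varphi_d(r+1)$.*

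**Proof** Here $L_1=V$, and $L=L_0^\perp$ is the span of the $a_i$. Necessity follows from Proposition 2(a) with $s=r+1$. Suppose that $k\le\varphi_d(r+1)$. We may assume that the flag is proper.

The positive semidefinite matrices of trace 1 and corank $s$ form a manifold of dimension $\dim V-\varphi_d(s)-1$. Containing a given nonzero matrix imposes $\dim V-k$ conditions on $L$. So, for almost all $L$, every $Y_0\in\mathcal Y$ has corank $s$ with $\varphi_d(s)\le k-1$. This gives $s\le r$.

Next consider the triples consisting of such a matrix $Y_0\in V$, of corank $s\geq1$, a line $x\mathbf F\subset\ker Y_0$, and a traceless $\dot Y\in V$ of norm 1 with $\dot Yx\in\ker Y_0$. They form a manifold of dimension

$$2\dim V-3-dn+d(2s-1)-\varphi_d(s).$$

Since $d(2s-1)-\varphi_d(s)\le2d-2$ for all $s\ge1$, this is less than $2(\dim V-k)$. The matrices $Y_0,\dot Y$ are independent. Hence, for almost all $L$, there is no triple with both of them in $L$.

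Apply Proposition 1(a) with $\mathcal X$ replaced by the set of primitive idempotents, that is, the orthogonal projectors of rank one. Fix ultrafilters with complementary limits. In (2) we now have $p=1$, $S=0$ and $l+1\le r$. By (5), the second term of (3) lies in $\mathcal F_r$.

The preceding paragraph says that $dQ$ is injective on the traceless part of $L$. Let $\ell$ be a left inverse of it. The implicit function theorem gives $Y'=Y'(X)\in L$, of trace 1 and tending to $Y_0$, such that

$$h_1=P+Q(Y')+W(Y')U\in\ker\ell .$$

Put $h_2=Y-Y'$. By Lemma 2(d), $G=h_1+Jh_2$, where $J$ is over $\mathcal R$ and $\lim J=dQ$. The map $(h_1,h_2)\mapsto h_1+dQ(h_2)$ is injective for $h_1\in\ker\ell$. So the first term of (3) lies in $\mathcal F_2$ by Lemma 2(c). $\diamond$

**Remark** Take $r=2$. For sufficiently many variables, the convex hull of the image of $k$ generic Hermitian forms is second-order cone representable if $k\le6$ over $\mathbf R$, $k\le9$ over $\mathbf C$, or $k\le15$ over $\mathbf H$. None of these numbers can be increased.

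## 7 Concluding remarks

For generic data, the function $\varphi_d$ which bounds the rank of individual solutions also bounds the rank of the cones needed to describe the whole feasible set. Genericity cannot be omitted from Theorem 3: the cone of nonnegative univariate polynomials of degree at most $2s-2$ has dimension $2s-1$ and needs blocks of size $s$ [Av]. For arbitrary proper flags, Theorem 2 remains available.

Several questions are left open. For $6\le k\le497$ with $k-2$ not a triangular number, Corollary 1 leaves two possible values of $b(k)$, and the case $k=4$ shows that the smaller bound can be the true one in low dimensions. Theorem 4 has been proved only for real matrices. Finally, the compactness argument of Lemma 1 gives no bound on the number of blocks, and such a bound would be needed for algorithmic use.
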